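\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\p}{\mathsf{Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bto}{\boldsymbol{\theta}^{\circ}}

\title{A short proof of the limit theorems for composite empirical likelihood with clustered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements are often collected in clusters from several related populations. Chen, Li, Liu and Zidek showed that, under a density ratio model, the composite empirical likelihood estimators of the distribution functions and quantiles are jointly asymptotically normal. We give a short, self-contained proof under slightly weaker conditions. It consists of one second-moment inequality, one first-order expansion, and an elementary lemma that locates the root of a monotone equation from pointwise information. The lemma is used once for the model parameter and once for the quantile. There is no preliminary consistency argument, no oscillation bound, and no empirical process theory. The cluster bootstrap obeys the same inequality, so the same proof covers it.
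\end{abstract}

\section{Introduction}

Measurements often come in groups. Boards are drawn from a common lot, and a patient contributes several readings. When related populations are sampled in this way, \citet{cllz} link their marginal distributions by the density ratio model (DRM) of \citet{anderson}. They fit the model by a composite empirical likelihood (CEL), which treats the members of a cluster as if they were independent. Their main results state that the fitted distribution functions and their quantiles are jointly asymptotically normal, with a covariance that accounts for the clusters. For inference they recommend resampling whole clusters.

Results of this kind are usually proved in several stages. For independent data, \citet{chenliu} obtain the limit of the parameter estimator and of the fitted distribution function. They reach the quantiles through a Bahadur representation with a remainder of order $n^{-3/4}$, up to a logarithmic factor. This calls for a uniform bound on the oscillation of the fitted distribution function near the quantile. \citet{cllz} also go through such a representation, now for clustered data. \citet{zhangchen} work directly with the distribution of a single DRM quantile, for two samples of independent observations. More recently, \citet{zyc} have treated the bootstrap for independent observations. They use a likelihood expansion with a cubic remainder, tightness in function spaces, and the functional delta method.

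We replace these stages by one argument. Both the parameter estimator and the quantile estimator are roots of monotone equations. To linearize such a root, it is enough to expand the equation at each \emph{fixed} point on the $n^{-1/2}$ scale (Lemma~\ref{root}). The two equations involve averages of the same kind, so a single expansion serves both (Lemma~\ref{expansion}). That expansion uses the sampling scheme only through the bound
\[
\E(\text{average of } f-\text{population mean of } f)^2\le \frac{C}{n}\,(\text{population mean of } f^2),
\]
which holds for clustered data and for their bootstrap resamples alike.

The ingredients have precedents. In dimension one, Lemma~\ref{root} is essentially the device by which \citet{ghosh} proved the weak Bahadur representation. In general it is a gradient form of the Basic Corollary of \citet{hp}, whose proof first upgrades pointwise convergence of convex functions to uniform convergence. We bypass that step by combining the variational inequality of \citet{minty} with Le Cam's idea of rounding to a lattice \citep[see][Section 5.7]{vdv}. The link between the DRM and logistic regression is classical \citep{anderson,qinzhang}. \citet{zyc} also expand the bootstrap likelihood about the true parameter and control bootstrap averages by second moments. Our contribution is the reduction of the parameter, the distribution function, the quantile and the bootstrap to the same two short lemmas.

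Section 2 describes the model and states the theorems, and Section 3 discusses what the argument does and does not give. Complete proofs are in the Appendix.

\section{Clustered samples, density ratio model, and composite empirical likelihood}

For $k=0,\ldots,m$, we observe $n_k$ clusters $(y_{k,j,1},\ldots,y_{k,j,d})$, $j=1,\ldots,n_k$, from a $d$-variate distribution $F_k$. All $n=\sum_k n_k$ clusters are independent. Each member of a cluster from $F_k$ has the marginal distribution $G_k$. The DRM postulates that
\begin{equation}\label{drm}
dG_k(y)=\exp\{\bth_k^\tau\bq(y)\}\,dG_0(y),
\end{equation}
where $\bq$ is a known measurable function with $q$ components and $G_0$ is unspecified. Here $\bth_0=0$, and the parameter is $\bth=(\bth_1^\tau,\ldots,\bth_m^\tau)^\tau$.

Following \citet{cllz}, let $\hat\bth$ maximize
\[
\ell_n(\bth)=\sum_{k,j,l}\Big(\bth_k^\tau\bq(y_{k,j,l})-\log\Big[\sum_{s=0}^m\frac{n_s}{n}\exp\{\bth_s^\tau\bq(y_{k,j,l})\}\Big]\Big).
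\]
The CEL estimator of $G_r$ is
\begin{equation}\label{Ghat}
\hat G_r(x)=\frac1{nd}\sum_{k,j,l}
\frac{\exp\{\hat\bth_r^\tau\bq(y_{k,j,l})\}}{\sum_{s=0}^m(n_s/n)\exp\{\hat\bth_s^\tau\bq(y_{k,j,l})\}}\,\ind(y_{k,j,l}\le x).
\end{equation}
For $0<\alpha<1$, the quantile $\xi_r=\inf\{x:G_r(x)\ge\alpha\}$ is estimated by $\hat\xi_r=\inf\{x:\hat G_r(x)\ge\alpha\}$. We will show that a maximizer exists with probability tending to one. Any measurable choice of it may be used, and the estimators may be defined arbitrarily when there is none.

\subsection{Asymptotic normality of the CEL estimators}

We work under the following conditions.

\begin{enumerate}
\item[\textbf{C1.}] $n\to\infty$ and $n_k/n=\rho_k+O(n^{-1})$ for constants $\rho_k>0$.
\item[\textbf{C2.}] Each $F_k$ is exchangeable.
\item[\textbf{C3.}] Model \eqref{drm} holds with true value $\bto$. The function $h(y;\bth)=\sum_{k=0}^m\rho_k\exp\{\bth_k^\tau\bq(y)\}$ is $G_0$-integrable for all $\bth$ near $\bto$.
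\item[\textbf{C4.}] The first component of $\bq$ is one, and $u^\tau\bq(y)=0$ $G_0$-almost surely only if $u=0$.
\end{enumerate}

These are the conditions of \citet{cllz}, except that $\bq$ need not be continuous.

Put $h_k(y;\bth)=\rho_k\exp\{\bth_k^\tau\bq(y)\}/h(y;\bth)$, $\bH=(h_1,\ldots,h_m)^\tau$ and $\bar G=\sum_k\rho_kG_k$. We drop the argument $\bth$ when it equals $\bto$. The gradient $\dot h_r$ of $h_r$ with respect to $\bth$ has $s$th segment
\begin{equation}\label{grad}
h_s(y;\bth)\{\delta_{rs}-h_r(y;\bth)\}\bq(y),\qquad s=1,\ldots,m,
\end{equation}
where $\delta_{rs}=\ind(r=s)$. Define the vector $\bB_r(x)$, and the blocks of the $mq\times mq$ matrix $\bW$, by
\[
\bB_r(x)=\int \dot h_r(y)\ind(y\le x)\,d\bar G(y),\qquad
\bW_{rs}=\int h_s(\delta_{rs}-h_r)\,\bq\bq^\tau\,d\bar G .
\]
Let $\bfe_1,\ldots,\bfe_m$ be the coordinate vectors of $\mathbb R^m$, let $\bfe_0=0$, and set
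\[
\gamma_{rk}(y;x)=h_r(y)\ind(y\le x)+\bB_r(x)^\tau\bW^{-1}\big[\{\bfe_k-\bH(y)\}\otimes\bq(y)\big].
\]

\begin{theorem}\label{cdf}
Under C1--C4, for any $0\le r,s\le m$ and real $x,y$, the vector
$\sqrt n\big(\hat G_r(x)-G_r(x),\,\hat G_s(y)-G_s(y)\big)^\tau$
converges in distribution to a centered normal vector with covariance matrix
\[
\begin{pmatrix}\omega_{rr}(x,x)&\omega_{rs}(x,y)\\ \omega_{rs}(x,y)&\omega_{ss}(y,y)\end{pmatrix},
\]
where
\begin{multline*}
\omega_{rs}(x,y)=\frac1{d\rho_r\rho_s}\sum_{k=0}^m\rho_k\,
\cov\Big(\gamma_{rk}(y_{k,1,1};x),\\
\gamma_{sk}(y_{k,1,1};y)+(d-1)\gamma_{sk}(y_{k,1,2};y)\Big).
\end{multline*}
\end{theorem}

For quantiles we add one condition. It is weaker than the original one, which asks for a continuously differentiable positive density on a neighborhood.

\begin{enumerate}
\item[\textbf{C5.}] At each quantile $\xi_r$ under consideration, $G_r$ has a derivative $g_r(\xi_r)>0$.
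\end{enumerate}

\begin{theorem}\label{quant}
Under C1--C5, let $\xi_r$ and $\xi_s$ be quantiles of $G_r$ and $G_s$ at any two levels. Then $\sqrt n(\hat\xi_r-\xi_r,\,\hat\xi_s-\xi_s)^\tau$ converges in distribution to a centered normal vector with covariance matrix
\[
\begin{pmatrix}
\omega_{rr}(\xi_r,\xi_r)/g_r^2(\xi_r)&\omega_{rs}(\xi_r,\xi_s)/\{g_r(\xi_r)g_s(\xi_s)\}\\
\omega_{rs}(\xi_r,\xi_s)/\{g_r(\xi_r)g_s(\xi_s)\}&\omega_{ss}(\xi_s,\xi_s)/g_s^2(\xi_s)
\end{pmatrix}.
\]
\end{theorem}

These are Theorems 1 and 2 of \citet{cllz}. The proof gives more. If $T$ is any finite vector of quantiles and distribution function values, and $\hat T$ is its CEL estimator, then $\sqrt n(\hat T-T)$ has a centered normal limit. We denote its covariance matrix by $\Sigma$.

\subsection{Validity of the cluster bootstrap}

Independently for each $k$, draw $n_k$ clusters with replacement from the $k$th sample. Let $\hat T^*$ be the CEL estimator computed from the resample, and let $\p^*$ denote probability given the data.

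\begin{theorem}\label{boot}
Assume C1--C5. Let $\varphi$ be differentiable at $T$ with gradient $a$, and suppose that $a^\tau\Sigma a>0$. Then
\[
\sup_x\Big|\p^*\big(\sqrt n\{\varphi(\hat T^*)-\varphi(\hat T)\}\le x\big)
-\p\big(\sqrt n\{\varphi(\hat T)-\varphi(T)\}\le x\big)\Big|=o_p(1).
\]
\end{theorem}

Theorem 3 of \citet{cllz} does not specify the smoothness required of the functional. An earlier version of that paper takes it to be a differentiable function of two quantiles. We follow that reading, allow any finite $T$, and make explicit the usual requirement that the limit be nondegenerate. Quantiles and their differences, the targets of their bootstrap intervals and tests, are of this form.

\section{Summary and discussion}

We have derived the limit theory of the CEL estimators from Chebyshev's inequality, the mean value theorem and monotonicity. The only limit theorems used are the central limit theorems for a sample mean and for its bootstrap version. The clusters play no part in the linearization once inequality \eqref{moment} below is known. They reappear only in the final covariance calculation.

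The argument gives the Bahadur representation with remainder $o_p(n^{-1/2})$, which is all that Theorems \ref{cdf}--\ref{boot} need. It does not give the finer rates of \citet{chenliu} and \citet{cllz}. Nor does it treat functionals that depend on infinitely many values of $G_r$; for those, with independent observations, see \citet{zyc}.

\appendix
\section{Proofs}

We write $|\cdot|$ for the Euclidean norm, $C$ for a generic constant, and $I_x(y)=\ind(y\le x)$. The symbols $o_p$ and $O_p$ refer to the joint law of the data and the resample.

\subsection{Notation and a second-moment inequality}

Regard each measurement as a pair $(k,y)$, where $k$ labels its sample. For a function $f$ of this pair, put
\[
Pf=\sum_k\rho_k\int f(k,y)\,dG_k(y),\qquad
\bar f_{kj}=\frac1d\sum_lf(k,y_{k,j,l}),\qquad
P_nf=\frac1n\sum_{k,j}\bar f_{kj}.
\]
Define $P_n^*$ like $P_n$, but from the resample. Since $h_r\,d\bar G=\rho_r\,dG_r$, a function $f$ of $y$ alone satisfies
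\begin{equation}\label{label}
P\{\ind(k=r)f\}=P(h_rf)=\rho_r\int f\,dG_r .
\end{equation}

From now on, $Q_n$ stands for \emph{either} $P_n$ \emph{or} $P_n^*$, and $\nu_n=\sqrt n(Q_n-P)$. Until Section~\ref{limits}, a hat denotes the estimator computed from $Q_n$. For $f\in L^2(P)$,
\begin{equation}\label{moment}
\E(\nu_nf)^2\le C\,Pf^2 .
\end{equation}
Indeed, the clusters are independent, and the resampled clusters are independent given the data. So $\var(P_nf)$ and $\E(P_n^*f-P_nf)^2$ are both at most $n^{-2}\sum_{k,j}\E\bar f_{kj}^2$, which is at most $CPf^2/n$ by Jensen's inequality. The bias $|\E P_nf-Pf|$ is at most $CP|f|/n$ by C1.

By \eqref{moment} and Chebyshev's inequality, if nonrandom functions $f_n$ converge to $f$ in $L^2(P)$, then
\begin{equation}\label{cheb}
\nu_nf=O_p(1),\qquad \nu_nf_n=\nu_nf+o_p(1),\qquad Q_nf_n=Pf+o_p(1).
\end{equation}

Finally, we shift the parameter by adding $\log\{n_r\rho_0/(n_0\rho_r)\}$ to the first component of each $\bth_r$. This absorbs the difference between $n_r/n$ and $\rho_r$ and leaves the fitted distributions unchanged. In the shifted parameter, $\hat\bth$ maximizes the multinomial logistic log-likelihood
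\[
\Lambda_n(\bth)=Q_n\log h_k(y;\bth),
\]
which is concave, and \eqref{Ghat} reads
\begin{equation}\label{fitted}
\hat G_r(x)=\frac n{n_r}\,Q_n\{h_r(\cdot\,;\hat\bth)I_x\}
=\rho_r^{-1}Q_n\{h_r(\cdot\,;\hat\bth)I_x\}+O(n^{-1}).
\end{equation}
The last term is uniform in $x$, because $0\le h_r\le1$.

\subsection{Two lemmas}

\begin{lemma}\label{root}
Let $A$ be a symmetric positive definite $p\times p$ matrix. Let $U_n$ and $Z_n$ be random vectors with $Z_n=O_p(1)$, and let $\Psi_n:\mathbb R^p\to\mathbb R^p$ be random maps. Suppose that, for every fixed $v$,
\begin{enumerate}
\item[(i)] $\Psi_n(v)=A(v-Z_n)+o_p(1)$;
\item[(ii)] $(U_n-v)^\tau\Psi_n(v)\le0$ with probability tending to one.
\end{enumerate}
Then $U_n=Z_n+o_p(1)$.
\end{lemma}

\begin{proof}
Passing to $A^{1/2}U_n$, $A^{1/2}Z_n$ and $A^{-1/2}\Psi_n(A^{-1/2}v)$, we may take $A$ to be the identity. Fix $\varepsilon>0$. Put $s=|U_n-Z_n|-4\varepsilon$, and write $U_n-Z_n=(s+4\varepsilon)w$ with $|w|=1$. Round $Z_n+4\varepsilon w$ to a point $V_n$ of the lattice $\varepsilon p^{-1/2}\mathbb Z^p$, with error at most $\varepsilon$.

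Since $V_n=O_p(1)$, it lies in a fixed finite set with probability as close to one as we wish. Hence (i) and (ii) hold with $V_n$ in place of $v$. With probability tending to one, therefore,
\[
U_n-V_n=sw+b,\qquad \Psi_n(V_n)=4\varepsilon w+c,\qquad |b|\le\varepsilon,\quad |c|\le2\varepsilon,
\]
and the inner product of these two vectors is nonpositive. If $s\ge0$, that product is at least $4\varepsilon s-2\varepsilon s-4\varepsilon^2-2\varepsilon^2=2\varepsilon(s-3\varepsilon)$. Thus $s\le3\varepsilon$, that is, $|U_n-Z_n|\le7\varepsilon$.
\end{proof}

\begin{lemma}\label{expansion}
Let $v_n=O_p(1)$, and let $f_n$ be nonrandom functions of $y$ that converge to $f$ $\bar G$-almost everywhere. Suppose either that $|f_n|\le1$, or that $r\ge1$ and $|f_n|\le|\bq|$. Then
\[
\sqrt n\Big[Q_n\{h_r(\cdot\,;\bto+v_n/\sqrt n)f_n\}-P(h_rf_n)\Big]
=\nu_n(h_rf)+P(\dot h_rf)^\tau v_n+o_p(1).
\]
\end{lemma}

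\begin{proof}
We first find an envelope. For $|u|\le\delta$ we have $h_s(y;\bto+u)\le e^{2\delta|\bq(y)|}h_s(y)$, so \eqref{grad} gives
\[
|\bq|\,|\dot h_r(\cdot\,;\bto+u)|\le M:=|\bq|^2e^{2\delta|\bq|}\sum_{s=1}^mh_s .
\]
By C3, the moment generating function of $\bq$ is finite near zero under each of $G_1,\ldots,G_m$. Hence, by \eqref{label}, for small enough $\delta>0$,
\[
PM^2\le\sum_{s=1}^m\rho_s\int|\bq|^4e^{4\delta|\bq|}\,dG_s<\infty .
\]

Let $D_n=|\bq|\sup_{|u|\le n^{-1/4}}|\dot h_r(\cdot\,;\bto+u)-\dot h_r|$, and note that $|\bq|\ge1$. On the event $|v_n|\le n^{1/4}$, the mean value theorem shows that the left side of the assertion differs from
\[
\nu_n(h_rf_n)+Q_n(\dot h_rf_n)^\tau v_n
\]
by at most $|v_n|\,Q_nD_n$. The functions $h_rf_n$, $\dot h_rf_n$ and $D_n$ converge almost everywhere to $h_rf$, $\dot h_rf$ and $0$. For large $n$ they are dominated by $1+2M$, so they converge in $L^2(P)$. Now apply \eqref{cheb}.
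\end{proof}

\subsection{Linearization of the estimators}

\paragraph{The parameter.}
The gradient of $\log h_k(y;\bth)$ is $\psi(k,y;\bth)=\{\bfe_k-\bH(y;\bth)\}\otimes\bq(y)$. At $\bto$, identity \eqref{label} and the moment bound above give $P\psi=0$ and $\psi\in L^2(P)$. The matrix $\bW$ is positive definite by C4, because, with $u_0=0$,
\[
u^\tau\bW u=\sum_{0\le r<s\le m}\int h_rh_s\{(u_r-u_s)^\tau\bq\}^2\,d\bar G .
\]
Set $\Psi_n(v)=-\sqrt n\,Q_n\psi(\cdot\,;\bto+v/\sqrt n)$. Apply Lemma~\ref{expansion} to the components of $\bq$, for $r=1,\ldots,m$, and use \eqref{label}. For each fixed $v$, this yields
\[
\Psi_n(v)=\bW v-\nu_n\psi+o_p(1).
\]

If $\Lambda_n$ has no maximizer, let $\hat\bth$ maximize it over the closed unit ball about $\bto$. Put $U_n=\sqrt n(\hat\bth-\bto)$. In either case, for $n\ge|v|^2$, concavity gives
\[
0\le n\{\Lambda_n(\hat\bth)-\Lambda_n(\bto+v/\sqrt n)\}\le-(U_n-v)^\tau\Psi_n(v).
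\]
Lemma~\ref{root} now shows that
\begin{equation}\label{theta}
\sqrt n(\hat\bth-\bto)=\bW^{-1}\nu_n\psi+o_p(1).
\end{equation}
In particular, with probability tending to one, $\hat\bth$ is interior to the ball, and so it is a global maximizer. On that event the score equations for the intercepts give $Q_nh_r(\cdot\,;\hat\bth)=n_r/n$ for all $r$. Thus every $\hat G_r$ is a distribution function.

\paragraph{The distribution function.}
Let $x_n$ be real numbers such that $I_{x_n}\to I_x$ $\bar G$-almost everywhere; the constant sequence $x_n=x$ always qualifies. Apply Lemma~\ref{expansion} with $f_n=I_{x_n}$ and $v_n=\sqrt n(\hat\bth-\bto)$. By \eqref{label}, \eqref{fitted} and \eqref{theta},
\begin{align}
\sqrt n\{\hat G_r(x_n)-G_r(x_n)\}
&=\rho_r^{-1}\big\{\nu_n(h_rI_x)+\bB_r(x)^\tau\bW^{-1}\nu_n\psi\big\}+o_p(1)\notag\\
&=\nu_n\chi_{r,x}+o_p(1),\label{linG}
\end{align}
where $\chi_{r,x}(k,y)=\gamma_{rk}(y;x)/\rho_r$ belongs to $L^2(P)$.

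\paragraph{The quantile.}
By C5, $G_r$ is continuous at $\xi_r$. Hence $G_r(\xi_r)=\alpha$, and $\bar G$, which has the same null sets as $G_r$, has no atom there. For fixed $t$, we may therefore use \eqref{linG} with $x_n=\xi_r+t/\sqrt n$. Together with C5, it gives
\[
\Psi_n(t):=\sqrt n\{\hat G_r(\xi_r+t/\sqrt n)-\alpha\}=g_r(\xi_r)\,t+\nu_n\chi_{r,\xi_r}+o_p(1).
\]
Put $U_n=\sqrt n(\hat\xi_r-\xi_r)$. Whenever $\hat G_r$ is a distribution function, $\Psi_n(t)<0$ for $t<U_n$ and $\Psi_n(t)\ge0$ for $t\ge U_n$. So Lemma~\ref{root} applies again, and
\begin{equation}\label{linxi}
\sqrt n(\hat\xi_r-\xi_r)=-\nu_n\chi_{r,\xi_r}/g_r(\xi_r)+o_p(1).
\end{equation}

\subsection{The limiting distributions}\label{limits}

\begin{proof}[Proof of Theorems \ref{cdf} and \ref{quant}]
Take $Q_n=P_n$. For $f\in L^2(P)$, condition C1 gives
\[
\nu_nf=n^{-1/2}\sum_{k,j}(\bar f_{kj}-\E\bar f_{kj})+o(1).
\]
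Apply the central limit theorem to each of the $m+1$ independent samples. Any finite collection of the variables $\nu_nf$ then has a centered normal limit. The limiting covariance of $\nu_nf$ and $\nu_nf'$ is $\sum_k\rho_k\cov(\bar f_{k1},\bar f'_{k1})$, which by C2 equals
\[
\frac1d\sum_k\rho_k\cov\big(f(k,y_{k,1,1}),\;f'(k,y_{k,1,1})+(d-1)f'(k,y_{k,1,2})\big).
\]
For $f=\chi_{r,x}$ and $f'=\chi_{s,y}$, this is $\omega_{rs}(x,y)$. Theorem~\ref{cdf} now follows from \eqref{linG} with $x_n=x$, and Theorem~\ref{quant} from \eqref{linxi}. The joint limit for a general $T$ follows from the two together.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Expansions \eqref{linG} and \eqref{linxi} hold for both choices of $Q_n$. Since $\varphi$ is differentiable at $T$, there is one function $f\in L^2(P)$ such that
\begin{align*}
\sqrt n\{\varphi(\hat T)-\varphi(T)\}&=\sqrt n(P_n-P)f+o_p(1),\\
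\sqrt n\{\varphi(\hat T^*)-\varphi(T)\}&=\sqrt n(P_n^*-P)f+o_p(1).
\end{align*}
The first line converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=\sum_k\rho_k\var(\bar f_{k1})=a^\tau\Sigma a>0$. Subtracting it from the second gives
\[
\sqrt n\{\varphi(\hat T^*)-\varphi(\hat T)\}=\sqrt n(P_n^*-P_n)f+R_n,\qquad R_n=o_p(1).
\]
By Markov's inequality, $\p^*(|R_n|>\varepsilon)=o_p(1)$ for every $\varepsilon>0$.

We now use the bootstrap central limit theorem for a mean \citep[Theorem 23.4]{vdv}: if $X_1,X_2,\ldots$ are independent and identically distributed with finite variance, then the conditional law of $\sqrt N(\bar X_N^*-\bar X_N)$ converges to $N(0,\var X_1)$ almost surely. Apply it to the cluster averages $\bar f_{kj}$ within each sample. The $m+1$ resamples are conditionally independent, so the conditional law of $\sqrt n(P_n^*-P_n)f$ converges to $N(0,\sigma^2)$. The limit is continuous, so the distribution functions converge uniformly, both here and for the first line above. With $\Phi$ the standard normal distribution function, it follows that
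\[
\sup_x\big|\p^*\big(\sqrt n\{\varphi(\hat T^*)-\varphi(\hat T)\}\le x\big)-\Phi(x/\sigma)\big|
\le \p^*(|R_n|>\varepsilon)+\varepsilon/\sigma+o_p(1).
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
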